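# Minimax estimation in functional linear models with second order stationary regressors under arbitrary moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the slope function of a functional linear model whose regressor is periodic and second order stationary. The standardized Fourier coefficients of the regressor have bounded moments of order $q>2$. The error has a moment of order $r\ge2$ and is only assumed to be uncorrelated with the regressor. We determine the minimax weighted risk over ellipsoids for all such $q$ and $r$. The bounds are non-asymptotic, hold for every noise level including zero, and need no balance condition on the weights. The classical rate, previously obtained in this generality under sixteen moments, holds for all admissible weights if and only if $q\ge4$ and $1/q+1/r\le1/2$. Outside this range two slower rates appear. The optimal estimator depends neither on the loss, nor on the noise level, nor on $r$. In the examples of prediction and derivative estimation over Sobolev ellipsoids it does not depend on $q$ either.

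*Keywords:* heavy tails, minimax theory, prediction error, derivative estimation, Sobolev space.

## 1 Introduction

Regressing a scalar on a curve is a routine task in chemometrics, medicine and economics (see Ramsay and Silverman, 2005). The basic model is
$$Y=\int_0^1\beta(t)X(t)\,dt+\sigma\epsilon,\qquad\sigma\ge0, \tag{1.1}$$
where $X$ is a centered random element of $L^2[0,1]$, and the error $\epsilon$ is centered, has unit variance and is uncorrelated with $X$. The slope $\beta$ is to be recovered from independent copies $(Y_i,X_i)$, $1\le i\le n$. It solves the ill-posed equation $E[YX]=T\beta$, where $T$ is the covariance operator of $X$. For a periodic, second order stationary regressor, $T$ is diagonal in the trigonometric basis $(\psi_j)$, with unknown eigenvalues. We write $f_j=\langle f,\psi_j\rangle$ and $X_{ij}=\langle X_i,\psi_j\rangle$.

Johannes (2009) describes this problem by three weight sequences. The sequence $\gamma$ defines an ellipsoid $\mathcal F_\gamma^\rho$ of slopes, $\upsilon$ gives the decay of the eigenvalues, and $\omega$ defines the loss. His main theorem shows that a thresholded series estimator with coefficients $\sum_iY_iX_{ij}/\sum_iX_{ij}^2$ attains the minimax rate. It requires sixteen moments of the error and of the standardized coefficients of $X$, and a condition ensuring that bias and variance can be balanced. Its upper and lower bounds separate as $\sigma\to0$.

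Comte and Johannes (2010) make this estimator fully data-driven, using moments of order 28. Cardot and Johannes (2010) and Comte and Johannes (2012) remove stationarity, but keep a balance condition and moments of high order. For prediction in the stationary model, Brunel and Roche (2015) and Sphabmixay (2026) study least squares with independent errors and light-tailed coefficients. Fourth moments are known to suffice in particular polynomial settings with independent errors (Hall and Horowitz, 2007; Yuan and Cai, 2010), and Meister (2011) finds an exact constant for Gaussian errors. Recent estimation rates under heavy-tailed errors bound the error moments conditionally on the regressor, and take a design that is bounded or has fourth moments (Mollenhauer et al., 2025; Tajdini et al., 2026). As far as we know, the dependence of the minimax risk on the two moment orders has not been determined.

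We determine it for all $q>2$, all $r\ge2$, all $\sigma\ge0$ and all weights admitted by Johannes (2009). For example, let the slope have Sobolev smoothness $p$, let the eigenvalues decay like $j^{-2a}$, and fix $\sigma>0$. Then the minimax rate is the classical one with $n$ replaced by $n^\chi$, where
$$\chi=\min\Big\{1,\ \ 2-\frac2q-\frac2r,\ \ \Big(1-\frac2q\Big)(2p+2a+1)\Big\}. \tag{1.2}$$
The second entry comes from rare observations on which the error and many coefficients are large together. The third comes from directions whose entire variance is carried by an event that the sample misses.

We show that the series estimator cannot attain these rates in general, so another construction is needed. Let $n\ge10$ and $N=\lfloor n/10\rfloor$. Fix disjoint sets $I_1,J_1,\dots,I_5,J_5\subset\{1,\dots,n\}$ of size $N$, and an integer $M$. For $l=1,\dots,5$, let $\tilde\beta^l$ be the minimizer of smallest norm of
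$$\sum_{i\in I_l}(Y_i-\langle f,X_i\rangle)^2\quad\text{over}\quad f\in\mathcal F_\gamma^\rho\cap\operatorname{span}\{\psi_1,\dots,\psi_M\}. \tag{1.3}$$
We correct each coefficient with the residuals on $J_l$, using $0/0=0$, and take medians:
$$Z_j^l=\tilde\beta^l_j+\frac{\sum_{i\in J_l}X_{ij}\,(Y_i-\langle\tilde\beta^l,X_i\rangle)}{\sum_{i\in J_l}X_{ij}^2},\qquad Z_j=\operatorname{median}(Z_j^1,\dots,Z_j^5). \tag{1.4}$$
The series is stopped just before it leaves an enlarged ellipsoid:
$$\hat\beta=\sum_{j=1}^{\hat m}Z_j\psi_j,\qquad \hat m=\max\Big\{0\le m\le M:\ \sum_{j=1}^m\gamma_jZ_j^2\le4\rho\Big\}. \tag{1.5}$$

Several ingredients are borrowed. Regularization by a known norm bound goes back to Ivanov (1962), and medians of independent estimates to Nemirovsky and Yudin (1983). Correction by residuals is used in randomized approximation (Wasilkowski and Woźniakowski, 2007; Krieg, 2019) and in debiasing (Zhang and Zhang, 2014). Lower bounds built on an unobserved rare event are known for means (Devroye et al., 2016) and for distribution-free regression (Mourtada et al., 2022).

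Section 2 states the assumptions. Section 3 gives the general lower and upper bounds, and Section 4 evaluates them for Sobolev ellipsoids. The proofs are in the Appendix.

## 2 Notations and basic assumptions

**Second order stationarity.** We assume that $E\|X\|^2<\infty$, that $T$ is injective, and that $\operatorname{cov}(X(t),X(t'))$ is a 1-periodic function of $t-t'$. Then
$$\psi_1\equiv1,\qquad\psi_{2j}(t)=\sqrt2\cos(2\pi jt),\qquad\psi_{2j+1}(t)=\sqrt2\sin(2\pi jt)$$
are eigenfunctions of $T$. The eigenvalues $\lambda_j$ are *paired*, meaning that $\lambda_{2j}=\lambda_{2j+1}$. The scores $\xi_j=\langle X,\psi_j\rangle/\sqrt{\lambda_j}$ are centered and orthonormal. Conversely, any centered orthonormal scores and any summable paired $\lambda$ define such a regressor $X=\sum_j\sqrt{\lambda_j}\xi_j\psi_j$.

Periodicity is explicit in Comte and Johannes (2010). It is needed in Johannes (2009) too: for the covariance $e^{-|t-t'|}$, the function $\psi_1$ is not an eigenfunction.

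**Minimal regularity conditions.** For positive weights $w$ put $\|f\|_w^2=\sum_jw_jf_j^2$. For $\rho>0$ and $d\ge1$ let
$$\mathcal F_\gamma^\rho=\{f:\|f\|_\gamma^2\le\rho\},\qquad\mathcal S_\upsilon^d=\{\lambda:\ 1/d\le\lambda_j/\upsilon_j\le d\ \text{ for all }j\}.$$
The risk of an estimator $\breve\beta$ is $E\|\breve\beta-\beta\|_\omega^2$.

**Assumption 2.1.** The positive sequences $\gamma,\omega,\upsilon$ have first term one. The sequences $1/\gamma$, $\omega/\gamma$ and $\upsilon$ are nonincreasing, and $\Lambda=\sum_j\upsilon_j<\infty$. The set $\mathcal S_\upsilon^d$ contains a paired sequence.

These are the conditions of Johannes (2009), together with the requirement that the model be nonempty. They are in force throughout.

**Moment assumptions.** Let $2<q<\infty$, $2\le r\le\infty$ and $\eta\ge1$. We denote by $\mathcal P_{q,r}$ the set of laws of $(Y,X)$ in (1.1) with $\beta\in\mathcal F_\gamma^\rho$, $\lambda\in\mathcal S_\upsilon^d$ and
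$$\sup_j\|\xi_j\|_{L^q}\le\eta,\qquad\begin{cases}\|\epsilon\|_{L^r}\le\eta&\text{if }r<\infty,\\ E(\epsilon^2\mid X)\le\eta^2&\text{if }r=\infty.\end{cases} \tag{2.1}$$
The case $r=\infty$ includes every error of unit variance that is independent of $X$. We assume neither independent scores nor $E(\epsilon\mid X)=0$. Let $g_t$ be the $L^t$-norm of a standard normal variable, with the convention $g_\infty=1$, and put $\eta_0=4\max(g_q,g_r)$.

**The rate.** Define
$$A_m=\sum_{j=1}^m\frac{\gamma_j}{\upsilon_j},\qquad W_m=\sum_{j=1}^m\frac{\omega_j}{\upsilon_j},\qquad\kappa=\frac q{q-2},\qquad\tau_n^2=\sigma^2n^{-\min(1,\,2-2/q-2/r)},$$
$$R(\nu)=\sup_{m\ge1}W_m\min\Big(\nu,\frac\rho{A_m}\Big),\qquad\Delta(x)=\rho\,\sup_{m\ge1}\frac{W_m}{A_m}\exp\Big(-\frac x{m^\kappa}\Big). \tag{2.2}$$
The ratio $W_m/A_m$ is a weighted average of $\omega_j/\gamma_j$, $j\le m$. It is therefore nonincreasing and lies in $[\omega_m/\gamma_m,1]$. Hence, for $m\ge0$,
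$$\nu W_m\le R(\nu)\ \text{ if }\nu A_m\le\rho,\qquad\rho\,\frac{\omega_{m+1}}{\gamma_{m+1}}\le R(\nu)\ \text{ if }\nu A_{m+1}>\rho. \tag{2.3}$$
Since $W_k\le W_m+A_k\,\omega_{m+1}/\gamma_{m+1}$ for all $k$, we also have
$$R(\nu)\le\nu W_m+\rho\,\omega_{m+1}/\gamma_{m+1}\qquad\text{for all }m\ge0. \tag{2.4}$$
Up to a factor two, $R(\nu)$ is thus the best compromise between variance and squared bias at noise variance $\nu$.

## 3 Optimality in the general case

**The lower bound.** We combine a Gaussian hypercube with two constructions in which the first $m$ scores take a large common value on a rare event, while remaining exactly uncorrelated.

**Theorem 3.1.** *Let $\eta\ge\eta_0$. For all $n\ge1$, all $\sigma\ge0$ and every estimator $\breve\beta$,*
$$\sup_{\mathcal P_{q,r}}E\|\breve\beta-\beta\|_\omega^2\ \ge\ \frac1{16d^2}\max\{R(\tau_n^2),\Delta(n)\}.$$
*The bound remains true if the paired sequence $\lambda\in\mathcal S_\upsilon^d$ is fixed and the supremum is restricted to laws for which either $\epsilon$ is independent of $X$ or $\beta=0$.*

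**Remark 3.1.** The case $q=2$ is excluded because uniform consistency is then impossible. The score $\xi_1$ may vanish with probability arbitrarily close to one, so the slopes $\pm\sqrt\rho\,\psi_1$ cannot be told apart. □

**The upper bound.** Put $K=\lfloor n^{1/\kappa}\rfloor$. We require of the dimension $M$ that, for some $D\ge0$,
$$M\ge K\qquad\text{and}\qquad\sum_{j=K+1}^M\frac{\upsilon_j}{\gamma_j}\le DK\,\frac{\upsilon_K}{\gamma_K}. \tag{3.1}$$
The choice $M=K$ satisfies (3.1) with $D=0$ for all weights. If $\sum_{j>k}\upsilon_j\le Dk\upsilon_k$ for all $k$, then $M=n$ satisfies (3.1) for all $q$ at once.

**Theorem 3.2.** *Let $\hat\beta$ be given by (1.3)–(1.5), with $M$ satisfying (3.1). There are constants $C,c>0$, depending only on $q,\eta,d$ and $D$, such that for all $n\ge10$, $\sigma\ge0$ and $r\in[2,\infty]$,*
$$\sup_{\mathcal P_{q,r}}E\|\hat\beta-\beta\|_\omega^2\ \le\ C\,\{R(\tau_n^2)+\Delta(cn)\}.$$

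The two theorems match up to a constant factor and a constant rescaling of $n$. The constants do not depend on $\sigma$, $\rho$ or the weights. The estimator uses none of $\omega,\upsilon,d,\sigma,r,\eta$, so it is optimal for all of them simultaneously. It does use $\gamma$ and $\rho$; see Remark 4.2.

**Corollary 3.3.** *If in addition $q\ge4$ and $1/q+1/r\le1/2$, then*
$$\sup_{\mathcal P_{q,r}}E\|\hat\beta-\beta\|_\omega^2\le C\,R\big((\sigma^2+\rho\Lambda)/n\big).$$

**Remark 3.2.** The balance condition of Johannes (2009) provides $m^*$ and $\triangle\ge1$ with $W_{m^*}/n\le\triangle\delta^*$, where $\delta^*=\omega_{m^*}/\gamma_{m^*}$. By (2.4), the bound of the corollary is then at most $2C\triangle(\sigma^2+\rho\Lambda)\delta^*$. This recovers the risk bound of his Theorem 3.3 with $q=r=4$ in place of $q=r=16$. Remark 4.1 shows that neither condition of the corollary can be weakened. □

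**Estimators acting on each coordinate separately.** The next result applies to the thresholded series estimator, for every deterministic dimension and threshold. It also applies to all its coordinatewise robust versions.

**Proposition 3.4.** *Let $\eta\ge\eta_0$, and suppose that the coefficients $\breve\beta_j$, $j\ge2$, do not depend on the observed values $\langle X_i,\psi_1\rangle$. Then, for every $\sigma\ge0$ and even for Gaussian errors independent of $X$,*
$$\sup_{\mathcal P_{q,r}}E\|\breve\beta-\beta\|_\omega^2\ge\frac\rho{32d^3}\sup_{m\ge2}\,(W_m-1)\min\big(n^{-\min(1,\,2-4/q)},\,1/A_m\big).$$

## 4 Mean prediction error and derivative estimation

Let $\gamma_j=j^{2p}$ with $p\ge0$, so that $\mathcal F_\gamma^\rho$ is an ellipsoid in the periodic Sobolev space of order $p$. We consider

- the *polynomial case* $\upsilon_j=j^{-2a}$, with $a>1/2$;
- the *exponential case* $\upsilon_j=\exp(-\lfloor j/2\rfloor^{2a})$, with $a>0$.

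In both cases $\sum_{j>k}\upsilon_j\le Dk\upsilon_k$ for some $D=D(a)$. We therefore take $M=n$, and $\hat\beta$ needs no knowledge of $q$. All parameters are fixed, and $\eta\ge\eta_0$. The symbol $\sim$ means that the ratio of the two sides is eventually bounded away from zero and infinity. The exponent $\chi$ is defined in (1.2), and $\chi_0=\min(1,2-2/q-2/r)$.

**Mean prediction error.** The risk $E\langle T(\breve\beta-\beta),\breve\beta-\beta\rangle$ agrees up to the factor $d$ with the risk for $\omega=\upsilon$. Let $\mathcal R_n$ denote either its minimax value over $\mathcal P_{q,r}$ or its maximal value for $\hat\beta$.

**Proposition 4.1.**

*(i) In the polynomial case, $\mathcal R_n\sim n^{-\chi(2p+2a)/(2p+2a+1)}$ if $\sigma>0$, and $\mathcal R_n\sim n^{-(1-2/q)(2p+2a)}$ if $\sigma=0$.*

*(ii) In the exponential case, $\mathcal R_n\sim n^{-\chi_0}(\log n)^{1/(2a)}$ if $\sigma>0$, and $\log(1/\mathcal R_n)\sim n^{2a/(2a+\kappa)}$ if $\sigma=0$.*

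**Remark 4.1.** In the polynomial case with $\sigma>0$, the classical rate holds if and only if
$$\frac1q+\frac1r\le\frac12\qquad\text{and}\qquad q\ge2+\frac1{p+a}.$$
Since $p+a$ can be arbitrarily close to $1/2$, the conditions of Corollary 3.3 are necessary for that rate to hold for all weights.

If $q<4$ and $r=\infty$, then $\chi>2-4/q$. By Proposition 3.4, the series estimator then misses the optimal rate by a power of $n$, even when that rate is the classical one. □

**Estimation of the derivatives.** For an integer $0\le s<p$, the loss $\|f\|^2+\|f^{(s)}\|^2$ is equivalent to $\|f\|_\omega^2$ with $\omega_j=j^{2s}$. Let $\mathcal R_n^{(s)}$ denote either the corresponding minimax risk or the maximal risk of $\hat\beta$.

**Proposition 4.2.** *Let $\sigma>0$.*

*(i) In the polynomial case, $\mathcal R_n^{(s)}\sim n^{-\chi(2p-2s)/(2p+2a+1)}$.*

*(ii) In the exponential case, $\mathcal R_n^{(s)}\sim(\log n)^{-(p-s)/a}$ for all $q>2$ and $r\ge2$.*

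**Remark 4.2.** The estimator $\hat\beta$ adapts to $r$ but not to $p$, and no estimator adapts to both. To see this, take the polynomial case with $\sigma>0$, and $q,r,p$ such that the second entry in (1.2) is strictly the smallest. Let $p'>p$. The optimal rates for $(p,\infty)$ and for $(p',r)$ are both faster than the rate for $(p,r)$. Every law allowed in the last sentence of Theorem 3.1 belongs to one of the two former classes. Hence no estimator is rate-optimal on both. □

## A Appendix

### A.1 Proofs of Section 3

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\|\cdot\|_{S_t}$ for the Schatten $t$-norm and $\succeq$ for the semidefinite order. Three technical lemmas, A.1–A.3, are proved at the end of this subsection.

#### Proof of the lower bound

**Proof of Theorem 3.1.** Suppose that the samples from two laws with slopes $\beta^0,\beta^1$ can be coupled so as to coincide with probability at least $\alpha$. The triangle inequality on that event gives
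$$E_0\|\breve\beta-\beta^0\|_\omega^2+E_1\|\breve\beta-\beta^1\|_\omega^2\ge\frac\alpha2\|\beta^0-\beta^1\|_\omega^2. \tag{A.1}$$
The same holds for a single coefficient. Fix a paired $\lambda\in\mathcal S_\upsilon^d$ and $m\ge1$, and let $\mathcal M$ be the restricted supremum of the theorem. If $\sigma=0$, only Steps 2 and 3 are needed.

*Step 1: Gaussian laws.* This is Assouad's argument, as in Johannes (2009). Let the scores and the error be independent standard normal variables. Put $b^2=\min\{\sigma^2/(4dn),\rho/A_m\}$. The slopes $b\sum_{j\le m}\theta_j\upsilon_j^{-1/2}\psi_j$, $\theta\in\{-1,1\}^m$, lie in $\mathcal F_\gamma^\rho$.

Changing the sign $\theta_j$ gives a Kullback–Leibler divergence $2nb^2\lambda_j/(\sigma^2\upsilon_j)\le1/2$ between the samples. By Pinsker's inequality, (A.1) holds with $\alpha=1/2$. The two mean squared errors for the $j$-th coefficient thus add up to at least $b^2/\upsilon_j$. Averaging over $\theta$ yields
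$$\mathcal M\ge\frac{b^2W_m}2\ge\frac1{8d}\,W_m\min\Big(\frac{\sigma^2}n,\frac\rho{A_m}\Big). \tag{A.2}$$

*Step 2: a regressor with a rare event.* For $L\ge m^\kappa$ put
$$\delta=\frac1{2L},\qquad z=L^{-1/(2\kappa)}=L^{1/q-1/2},\qquad u=(z,\dots,z)^\top\in\mathbb R^m,$$
so that $|u|\le1$. Take a Bernoulli($\delta$) variable $B$, a symmetric sign $S$ and standard normal variables $G_0,G_1,\dots$, all independent. Let $U=BS/\sqrt\delta$ and $G=(G_1,\dots,G_m)^\top$. Define $\xi_j=G_j$ for $j>m$, and
$$(\xi_1,\dots,\xi_m)^\top=Uu+\frac{1-B}{\sqrt{1-\delta}}\,(I-uu^\top)^{1/2}G.$$
These scores are centered and orthonormal. Moreover
$$\|\xi_j\|_{L^q}\le z\delta^{1/q-1/2}+\sqrt2g_q\le\sqrt2+\sqrt2g_q\le\eta.$$
Put $\bar U=z\sum_{j\le m}\xi_j$. Since $E[U\xi_j]=z\mathbf 1\{j\le m\}$, the variable $\bar U$ is the orthogonal projection of $U$ on the span of the scores. Hence
$$U-\bar U=(1-|u|^2)U-\frac{1-B}{\sqrt{1-\delta}}\,u^\top(I-uu^\top)^{1/2}G \tag{A.3}$$
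is uncorrelated with $X$ and has variance $1-|u|^2$.

Finally, let $\phi=\sum_{j\le m}\lambda_j^{-1/2}\psi_j$. Then
$$\langle\phi,X\rangle=\bar U/z,\qquad\|\phi\|_\gamma^2\le dA_m,\qquad\|\phi\|_\omega^2\ge W_m/d.$$

*Step 3: an unobserved direction.* Take $L=m^\kappa$, so that $|u|=1$ and $\bar U=U$. Let $\epsilon=G_0$, and consider the slopes $\pm b\phi$ with $b^2=\rho/(dA_m)$. The two responses coincide when $B=0$. The samples therefore coincide with probability at least $(1-\delta)^n\ge e^{-2\delta n}$, and (A.1) gives
$$\mathcal M\ge\frac\rho{d^2}\,\frac{W_m}{A_m}\exp(-n/m^\kappa). \tag{A.4}$$

*Step 4: a rare error.* Let $r<\infty$ and $m^\kappa\le n$, and take $L=n$. Put
$$b=\min\Big\{\sigma n^{1/q+1/r-1},\Big(\frac\rho{dA_m}\Big)^{1/2}\Big\},\qquad t=\frac b{\sigma z},\qquad v=t\sqrt{1-|u|^2}.$$
Then $v\le t\le n^{1/r-1/2}\le1$. Let $U'$ be a copy of $U$ independent of everything else, and consider
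$$\beta^0=0,\quad\epsilon^0=\sqrt{1-v^2}\,G_0+t(\bar U-U),\qquad\qquad\beta^1=b\phi,\quad\epsilon^1=\sqrt{1-v^2}\,G_0+vU'.$$
Both errors are centered, have unit variance and are uncorrelated with $X$. The error $\epsilon^1$ is independent of $X$. Since $\|tU\|_{L^r}=t(2n)^{1/2-1/r}\le\sqrt2$, formula (A.3) bounds the $L^r$-norms of both errors by $g_r+\sqrt2+\sqrt2g_r\le\eta$.

As $\langle\beta^1,X\rangle=\sigma t\bar U$, the responses coincide when $U=U'=0$. The samples thus coincide with probability at least $(1-1/(2n))^{2n}\ge1/4$, and (A.1) gives
$$\mathcal M\ge\frac1{16d^2}\,W_m\min\Big(\sigma^2n^{-(2-2/q-2/r)},\frac\rho{A_m}\Big). \tag{A.5}$$
For $m^\kappa>n$, inequality (A.5) follows from (A.4). For $r=\infty$ we have $\tau_n^2=\sigma^2/n$, so (A.5) is not needed. Taking suprema over $m$ in (A.2), (A.4) and (A.5) proves the theorem. □

#### Proof of the upper bound

**Proof of Theorem 3.2.** Constants depend only on $q,\eta,d,D$ and may change from line to line. Write $\tau=\tau_n$ and $\xi_{ij}=X_{ij}/\sqrt{\lambda_j}$. Put $\varphi_j=\gamma_j/\upsilon_j$, which is nondecreasing in $j$. We will use that $N\ge n/20$ and $1\le K\le20N^{1/\kappa}$.

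For $1\le k\le K$ and $1\le l\le5$ define the events
$$\mathcal G_k^l=\Big\{\Big(\frac1N\sum_{i\in I_l}\xi_{ij}\xi_{ij'}\Big)_{j,j'\le k}\succeq\frac I8\Big\},\qquad\mathcal H^l=\Big\{\min_{j\le K}\frac1N\sum_{i\in J_l}\xi_{ij}^2\ge\frac18\Big\},$$
and let $\Omega_k=\bigcap_l(\mathcal G_k^l\cap\mathcal H^l)$. The events $\Omega_k$ decrease in $k$. Minkowski's inequality gives $\|\sum_{j\le k}\xi_j^2\|_{L^{q/2}}\le\eta^2k$. By Lemma A.3(ii) and $K\le n$,
$$P(\Omega_k^c)\le10e^{-cn/k^\kappa}+10Ke^{-cn}\le Ce^{-c'n/k^\kappa}. \tag{A.6}$$
In Steps 1 and 2 we fix $l$ and omit it from the notation.

*Step 1: the preliminary estimator.* We claim that, for $k\le K$,
$$E\big[\|\tilde\beta-\beta\|_\lambda\mathbf 1_{\mathcal G_k}\big]\le C\big(\sqrt K\,\tau+\sqrt{\rho/\varphi_k}\big). \tag{A.7}$$
Let $w_j^2=\min(1,\varphi_K/\varphi_j)$ and $V=(w_j\xi_j)_{j\le M}$. Then $w_j=1$ for $j\le K$ and $EVV^\top\preceq I$. By (3.1),
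$$\big\||V|\big\|_{L^q}^2\le\eta^2\sum_{j\le M}w_j^2\le\eta^2(1+D)K.$$
Let $\beta^M=\sum_{j\le M}\beta_j\psi_j$. With sums over $I_l$, put
$$\hat\Sigma=\frac1N\sum_iV_iV_i^\top,\qquad\Xi=\frac1N\sum_i\epsilon_iV_i,\qquad Q^2=\frac1N\sum_i\langle\beta-\beta^M,X_i\rangle^2.$$
Lemma A.3(i), Lemma A.2 with $t=r$, and $\beta\in\mathcal F_\gamma^\rho$ give, in this order,
$$E\|\hat\Sigma\|_{\rm op}\le C,\qquad\sigma E|\Xi|\le C\sqrt K\,\tau,\qquad EQ^2=\|\beta-\beta^M\|_\lambda^2\le d\rho/\varphi_k. \tag{A.8}$$

Let $h=\tilde\beta-\beta^M$ and $x=(\sqrt{\lambda_j}h_j/w_j)_{j\le M}$. Then $\langle h,X_i\rangle=x^\top V_i$, $\|h\|_\lambda\le|x|$ and $\|h\|_\gamma^2\le4\rho$. Since $\beta^M$ is feasible in (1.3),
$$x^\top\hat\Sigma x\le2\sigma|x||\Xi|+2Q\,(x^\top\hat\Sigma x)^{1/2},\qquad\text{hence}\qquad x^\top\hat\Sigma x\le4\sigma|x||\Xi|+4Q^2.$$
Split $x=x'+x''$, where $x'$ carries the first $k$ coordinates. For $j>k$ we have $\varphi_jw_j^2=\min(\varphi_j,\varphi_K)\ge\varphi_k$, so $|x''|^2\le4d\rho/\varphi_k$. On $\mathcal G_k$,
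$$|x'|^2\le8\,x'^\top\hat\Sigma x'\le16\,x^\top\hat\Sigma x+16\|\hat\Sigma\|_{\rm op}|x''|^2.$$
On this event it follows that
$$|x|^2\le64\sigma|x||\Xi|+64Q^2+4(1+16\|\hat\Sigma\|_{\rm op})\,d\rho/\varphi_k,$$
and therefore
$$|x|\le64\sigma|\Xi|+8Q+2\big\{(1+16\|\hat\Sigma\|_{\rm op})\,d\rho/\varphi_k\big\}^{1/2}.$$
Together with (A.8) this proves (A.7).

*Step 2: the correction.* Let $j\le K$, $f=\beta-\tilde\beta$ and $f^{[j]}=f-f_j\psi_j$. On $\mathcal H$, definition (1.4) gives, with sums over $J_l$,
$$\sqrt{\lambda_j}\,|Z_j^l-\beta_j|\le8\sigma\Big|\frac1N\sum_i\xi_{ij}\epsilon_i\Big|+8\Big|\frac1N\sum_i\xi_{ij}\langle f^{[j]},X_i\rangle\Big|.$$
Conditionally on the observations in $I_l$, both sums are centered. For the second sum this holds because the scores are uncorrelated. Apply Lemma A.2 with $t=r$ to the first sum and with $t=2$ to the second. The conditional expectation of the right-hand side is then at most
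$$C\big(\tau+N^{-1/(2\kappa)}\|f\|_\lambda\big)\le C\big(\tau+K^{-1/2}\|f\|_\lambda\big).$$
The event $\mathcal G_k$ depends only on the observations in $I_l$. From (A.7) and $K\varphi_k\ge A_k$ we obtain
$$E\big[\sqrt{\upsilon_j}\,|Z_j^l-\beta_j|\,\mathbf 1_{\mathcal G_k^l\cap\mathcal H^l}\big]\le C\sqrt{\nu_k},\qquad\nu_k:=\tau^2+\rho/A_k. \tag{A.9}$$

*Step 3: the median.* Put $e_j=Z_j-\beta_j$. If $\sqrt{\upsilon_j}|e_j|>y\sqrt{\nu_k}$, the same inequality holds for at least three of the five errors $Z_j^l-\beta_j$. By independence, Markov's inequality and (A.9),
$$P\big(\Omega_k\cap\{\sqrt{\upsilon_j}|e_j|>y\sqrt{\nu_k}\}\big)\le10(C/y)^3,\qquad y>0.$$
Integration gives $E[(\upsilon_je_j^2)^{5/4}\mathbf 1_{\Omega_k}]\le C\nu_k^{5/4}$. By Hölder's inequality,
$$E[\upsilon_je_j^2\mathbf 1_F]\le C\nu_kP(F)^{1/5}\qquad\text{for all }j\le K\text{ and all events }F\subset\Omega_k. \tag{A.10}$$

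*Step 4: summation.* Let $\mathcal K=\{1,2,4,\dots\}\cap[1,K]$. For $k\in\mathcal K$ put $F_k=\Omega_k\setminus\Omega_{2k}$ if $2k\le K$, and $F_k=\Omega_k$ otherwise. In the latter case $2k>n^{1/\kappa}$, so $n/k^\kappa<2^\kappa$. The events $F_k$ partition $\Omega_1$. By (A.6) there is $c_0>0$ such that
$$P(F_k)^{1/5}\le Ce^{-2c_0n/k^\kappa}\quad(k\in\mathcal K),\qquad P(\Omega_1^c)\le Ce^{-c_0n}.$$

Given $k\in\mathcal K$, let $m$ be the largest integer in $\{0,\dots,k\}$ with $\tau^2A_m\le\rho$. By (2.3), $\tau^2W_m\le R(\tau^2)$. The quantity $\rho\,\omega_{m+1}/\gamma_{m+1}$ is at most $R(\tau^2)$ if $m<k$, again by (2.3), and at most $\rho W_k/A_k$ if $m=k$. Lemma A.1 and (A.10) thus yield
$$\begin{aligned}E\big[\|\hat\beta-\beta\|_\omega^2\mathbf 1_{F_k}\big]&\le CP(F_k)^{1/5}\big\{\nu_kW_m+\rho\,\omega_{m+1}/\gamma_{m+1}\big\}\\&\le Ce^{-2c_0n/k^\kappa}\big\{R(\tau^2)+\rho W_k/A_k\big\}\\&\le Ce^{-c_0n/k^\kappa}\big\{R(\tau^2)+\Delta(c_0n)\big\}.\end{aligned}$$
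Since $K^\kappa\le n$ and $\kappa>1$, we have $\sum_{k\in\mathcal K}e^{-c_0n/k^\kappa}\le\sum_{i\ge0}e^{-c_02^i}\le C$.

On $\Omega_1^c$, Lemma A.1 with $m=0$ bounds the loss by $9\rho$. This event contributes at most $C\rho e^{-c_0n}\le C\Delta(c_0n)$, which completes the proof. □

**Proof of Corollary 3.3.** Here $\tau_n^2=\sigma^2/n$ and $\kappa\le2$. The Cauchy–Schwarz inequality gives $A_m\ge\sum_{j\le m}1/\upsilon_j\ge m^2/\Lambda$. Hence
$$\frac\rho{A_m}e^{-cn/m^\kappa}\le\frac\rho{A_m}\min\Big(1,\frac{m^2}{cn}\Big)\le\min\Big(\frac\rho{A_m},\frac{\rho\Lambda}{cn}\Big),$$
so $\Delta(cn)\le R(\rho\Lambda/(cn))$. The claim follows because $R$ is nondecreasing and $R(t\nu)\le tR(\nu)$ for $t\ge1$. □

#### Proof of the bound for coordinatewise estimators

**Proof of Proposition 3.4.** The derivation of (A.2), (A.4) and (A.5) uses neither the monotonicity nor the normalization of the weights. Carry it out on the index set $\{2,3,\dots\}$, with radius $\rho/2$, error moment order $q$ and noise variance $\sigma'^2=\rho\lambda_1/2\ge\rho/(2d)$. This gives a family of models $Y'=\langle\beta',X'\rangle+\sigma'\epsilon'$ on which every estimator of $\beta'$ has maximal risk at least the asserted bound. By convexity of the loss, this includes randomized estimators.

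For each model in the family put
$$X=\sqrt{\lambda_1}\,\epsilon'\psi_1+X',\qquad\beta=\sqrt{\rho/2}\,\psi_1+\beta',\qquad Y=Y'+\sigma\epsilon,$$
where $\epsilon$ is standard normal and independent of the other variables. Then $Y=\langle\beta,X\rangle+\sigma\epsilon$, and the law of $(Y,X)$ belongs to $\mathcal P_{q,r}$, with first score $\epsilon'$. The coefficients $(\breve\beta_j)_{j\ge2}$ form a randomized estimator of $\beta'$ based on the sample of $(Y',X')$, and the claim follows. □

#### Technical assertions

**Lemma A.1.** *Let $\beta\in\mathcal F_\gamma^\rho$, let $Z_1,\dots,Z_M$ be any real numbers, and put $e_j=Z_j-\beta_j$. For every $0\le m\le M$, the function $\hat\beta$ in (1.5) satisfies*
$$\|\hat\beta-\beta\|_\omega^2\le2\sum_{j\le m}\omega_je_j^2+9\rho\,\omega_{m+1}/\gamma_{m+1}.$$

**Proof.** We always have $\|\hat\beta-\beta\|_\gamma^2\le9\rho$. If $\hat m\ge m$, the first $m$ coordinates contribute $\sum_{j\le m}\omega_je_j^2$ to the loss, and the others contribute at most $9\rho\,\omega_{m+1}/\gamma_{m+1}$.

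If $k:=\hat m+1\le m$, then $\sum_{j\le k}\gamma_jZ_j^2>4\rho$. The triangle inequality gives $\sum_{j\le k}\gamma_je_j^2>\rho$. As $\omega/\gamma$ is nonincreasing,
$$\sum_{j\ge k}\omega_j\beta_j^2\le\rho\,\omega_k/\gamma_k\le\sum_{j\le k}\omega_je_j^2.$$
Adding $\sum_{j<k}\omega_je_j^2$ gives the claim. □

**Lemma A.2.** *Let $(\zeta_i,X_i)$, $i\le N$, be independent copies of $(\zeta,X)$. Let the vector $V$ be a function of $X$ with $E[\zeta V]=0$, and put $\varsigma=E(\zeta^2\mid X)^{1/2}$. For $2\le t\le\infty$,*
$$E\Big|\frac1N\sum_i\zeta_iV_i\Big|\le2\,\big\||V|\big\|_{L^q}\,\|\varsigma\|_{L^t}\,N^{-\min(1/2,\,1-1/q-1/t)}.$$
*Moreover $\|\varsigma\|_{L^t}\le\|\zeta\|_{L^t}$.*

**Proof.** Define $y\in(1,2]$ by $1/y=\max(1/2,1/q+1/t)$. Symmetrization and Jensen's inequality conditionally on the $X_i$ give
$$E\Big|\sum_i\zeta_iV_i\Big|\le2E\Big(\sum_i\zeta_i^2|V_i|^2\Big)^{1/2}\le2E\Big(\sum_i\varsigma_i^2|V_i|^2\Big)^{1/2}.$$
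Since $y\le2$, the right-hand side is at most
$$2E\Big(\sum_i\varsigma_i^y|V_i|^y\Big)^{1/y}\le2N^{1/y}\big\|\varsigma|V|\big\|_{L^y}.$$
Hölder's inequality yields the first claim. The second is Jensen's inequality. □

The last lemma uses the noncommutative Rosenthal inequality (Junge and Xu, 2003; Mackey et al., 2014, Corollary 7.4). It states that if $t$ is a positive multiple of four and $H_1,\dots,H_N$ are independent, centered, bounded, symmetric random matrices, then
$$\Big(E\Big\|\sum_iH_i\Big\|_{S_t}^t\Big)^{1/t}\le C_t\Big\{\Big\|\sum_iEH_i^2\Big\|_{S_{t/2}}^{1/2}+\Big(\sum_iE\|H_i\|_{S_t}^t\Big)^{1/t}\Big\}, \tag{A.11}$$
where $C_t$ depends only on $t$.

**Lemma A.3.** *Let $V_1,\dots,V_N$ be independent copies of a finite-dimensional random vector $V$ with $\Sigma=EVV^\top\preceq I$ and $\||V|\|_{L^q}^2\le\mu$. Put $\hat\Sigma=N^{-1}\sum_iV_iV_i^\top$. There are $C,c>0$, depending only on $q$, such that*

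*(i) $E\|\hat\Sigma\|_{\rm op}\le C\max(1,\mu N^{-1/\kappa})$;*

*(ii) if $\Sigma=I$, then $\hat\Sigma\succeq I/8$ with probability at least $1-2\exp(-cN/\mu^\kappa)$.*

**Proof.** Let $t$ be the smallest multiple of four with $t\ge q$, and put $\vartheta=(q-2)/t\in(0,1)$. We first show that
$$E\|\hat\Sigma-\Sigma\|_{\rm op}\le C\varrho^{\vartheta/2}\qquad\text{whenever }\varrho:=\mu^\kappa/N\le1. \tag{A.12}$$
Since $\kappa(q/2-1)=q/2$, we have for all $y>0$
$$E\big[|V|^2\mathbf 1\{|V|^2>y\}\big]\le\mu^{q/2}y^{1-q/2}=(\mu^\kappa/y)^{q/2-1}. \tag{A.13}$$
Let $H=VV^\top\mathbf 1\{|V|^2\le N\}$. By (A.13), replacing $VV^\top$ by $H$ in both $\hat\Sigma$ and $\Sigma$ changes the left-hand side of (A.12) by at most $2\varrho^{q/2-1}\le2\varrho^{\vartheta/2}$.

Next, write
$$EH^2=\int_0^N\Sigma_y\,dy,\qquad\Sigma_y=E\big[VV^\top\mathbf 1\{y<|V|^2\le N\}\big].$$
As $0\preceq\Sigma_y\preceq I$, inequality (A.13) gives $\|\Sigma_y\|_{S_{t/2}}\le(\operatorname{tr}\Sigma_y)^{2/t}\le(\mu^\kappa/y)^\vartheta$. Consequently
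$$\|E(H-EH)^2\|_{S_{t/2}}\le\|EH^2\|_{S_{t/2}}\le N\varrho^\vartheta/(1-\vartheta).$$
In addition,
$$E\|H-EH\|_{S_t}^t\le2^tN^{t-q/2}\mu^{q/2}=2^tN^{t-1}\varrho^{q/2-1}.$$
For the matrices $H_i-EH_i$, both terms on the right of (A.11) are thus at most $CN\varrho^{\vartheta/2}$. This proves (A.12).

If $\varrho\le1$, assertion (i) follows from (A.12). Otherwise apply (A.12) to the vector $(N^{1/\kappa}/\mu)^{1/2}V$.

For (ii), note that $\mu\ge1$. Let $N_0=\lceil C_1\mu^\kappa\rceil$, with $C_1=C_1(q)\ge1$ so large that the bound (A.12) at sample size $N_0$ is at most $1/8$. By Markov's inequality, a group of $N_0$ observations has an empirical second moment matrix $\succeq I/2$ with probability at least $3/4$.

If $N\ge N_0$, form $J=\lfloor N/N_0\rfloor\ge N/(2N_0)$ disjoint groups. By Hoeffding's inequality, at least half of them have this property, except with probability at most $e^{-J/8}\le e^{-N/(16N_0)}$. In that case
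$$\hat\Sigma\succeq\frac{JN_0}{4N}I\succeq\frac I8.$$
If $N<N_0$, then $2e^{-N/(16N_0)}\ge1$ and there is nothing to prove. Since $N_0\le2C_1\mu^\kappa$, assertion (ii) follows. □

### A.2 Proofs of Section 4

**Proof of Propositions 4.1 and 4.2.** By Theorems 3.1 and 3.2 it suffices to evaluate $R$ and $\Delta$. Note that $R(0)=0$.

*The polynomial case.* Here $\omega_j=j^{2s}$, with $s=-a$ for prediction. We have $A_m\sim m^{2p+2a+1}$ and $W_m\sim m^{2s+2a+1}$. As $\nu\to0$ and $x\to\infty$, it follows that
$$R(\nu)\sim\nu^{(2p-2s)/(2p+2a+1)},\qquad\Delta(x)\sim\sup_mm^{-(2p-2s)}e^{-x/m^\kappa}\sim x^{-(2p-2s)/\kappa}.$$
Inserting $\nu=\tau_n^2$ and $x\sim n$ proves part (i) of both propositions.

*The exponential case with $\sigma>0$.* In $\Delta(cn)$, the terms with $m^\kappa\le\sqrt n$ are at most $\rho e^{-c\sqrt n}=o(\tau_n^2)$. For the other terms, $\rho/A_m\le\rho\upsilon_m\le\tau_n^2$ when $n$ is large, so they are at most $R(\tau_n^2)$. Since $R(\nu)\ge\min(\nu,\rho)$, the rate is $R(\tau_n^2)$.

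Let $m_\nu$ be the largest $m$ with $\nu A_m\le\rho$. From $\log A_m\sim m^{2a}$ we get $m_\nu\sim(\log(1/\nu))^{1/(2a)}$.

For prediction, $W_m=m$. As $W_m/A_m$ is nonincreasing, $\nu m_\nu\le R(\nu)\le\nu(m_\nu+1)$. This gives Proposition 4.1(ii) for $\sigma>0$.

For derivatives, (2.3) gives $R(\nu)\ge\rho(m_\nu+1)^{-(2p-2s)}$. Inequality (2.4) with $m=\lfloor(\tfrac12\log(1/\nu))^{1/(2a)}\rfloor$ gives
$$R(\nu)\le\nu^{1/2}m^{2s+1}+\rho(m+1)^{-(2p-2s)}.$$
Hence $R(\nu)\sim(\log(1/\nu))^{-(p-s)/a}$, which proves Proposition 4.2(ii).

*The exponential case with $\sigma=0$.* For prediction,
$$\log\frac\rho{\Delta(x)}=\inf_{m\ge1}\Big\{\log\frac{A_m}m+\frac x{m^\kappa}\Big\}\sim x^{2a/(2a+\kappa)},$$
because $\log(A_m/m)$ is nonnegative and of order $m^{2a}$ for large $m$. □
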